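# Band-center spectrum of the weighted adjacency matrix of scale-free networks at finite mean degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the weighted adjacency matrix of the static scale-free model, with degree exponent $\lambda>2$ and weight exponent $\beta>1$, in the thermodynamic limit. For mean degree $p\to\infty$, Kim and Kahng found a singularity at zero governed by the spectral dimension $\lambda_s=(\lambda-1)/(\beta-1)$. We determine how far this law extends to finite $p$. At fixed $p$, the fraction of non-zero eigenvalues in $(-E,E)$ scales as $E^{2\lambda_s}$ below the leaf removal threshold and as $E^{\min(2\lambda_s,1)}$ above it. For $\lambda_s<1$ and $p\to\infty$, the dense limit law holds down to an energy exponentially small in $p$ and no further, and we compute the crossover function.

**Spectra of networks are usually computed by letting the mean degree grow, which removes the effect of nodes with few links. A sparse network, however, always has a finite density of leaves, and these produce exact zero modes. A sufficiently large hub is attached to many of them.**

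**We show that this coupling controls the small eigenvalues when the links of hubs carry small weights. Each large hub combines with the surrounding zero modes into a pair of levels, and the exponent contributed by the hubs doubles. When the dense limit predicts a power-law divergence of the spectral density, we also locate the energy at which the prediction stops being valid.**

## I. Introduction

In the static model [1], nodes $i\ne j$ among $N$ are linked independently with probability $1-\exp(-w_iw_j/pN)$. Here $w_i\propto i^{-1/(\lambda-1)}$, $\sum_iw_i=pN$ and $\lambda>2$. Let $A$ be the adjacency matrix. Extending [2], Kim and Kahng [3] studied the matrix $B_{ij}=A_{ij}/\sqrt{q_iq_j}$ with $q_i\propto w_i^\beta$. We normalize it by
$$w_0=p\,\frac{\lambda-2}{\lambda-1},\qquad \omega_i=\frac{w_i}{w_0},\qquad q_i=\frac{w_i}{\sqrt p}\,\omega_i^{\beta-1},$$
so that its eigenvalues are the scaled eigenvalues of [3]. Let $\rho$ be its spectral distribution for $N\to\infty$ at fixed $p$, and put
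$$\mathcal N(E)=\rho\{\mu:0<|\mu|<E\},\qquad \lambda_s=\frac{\lambda-1}{\beta-1}.$$
We write $f\sim g$ when $f/g\to1$. For $\beta>1$, with $p\to\infty$ taken before $E\to0$, the replica calculation of [3] gives
$$\mathcal N(E)\sim\frac{E^{\lambda_s}}{\cos(\pi\lambda_s/2)}\qquad(\lambda_s<1).\tag{1}$$
It gives the order $E\log(1/E)$ for $\lambda_s=1$ and the order $E$ for $\lambda_s>1$. These formulas were proposed as approximations for $1\ll p\ll N$, and finite $p$ was left open.

Finite $p$ corrections for the unweighted matrix were later studied by perturbative and effective medium methods [4]. Singularities at zero have also been analyzed in other dense ensembles [5,6]. In sparse graphs the band center is tied to the leaf removal procedure of Karp and Sipser [7]. The atom at zero was predicted in [8] and established in [9]. The closest rigorous work is that of Coste and Salez [10], on unweighted Galton–Watson trees. They proved that $\mathcal N(E)=o(E^2)$ if leaf removal leaves no core and is not critical, and that $\mathcal N(E)$ is not $o(E)$ if a core remains. This does not determine the order of $\mathcal N(E)$.

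We obtain its leading term. The core threshold of the static model [11] is
$$p_c=\Big(\frac{\lambda-1}{\lambda-2}\Big)^2s_ce^{s_c},\qquad\text{where}\quad(\lambda-1)\int_1^\infty\omega^{1-\lambda}e^{-s_c(\omega-1)}\,d\omega=1.\tag{2}$$
For example, $p_c\approx4.5$ at $\lambda=3$. The constant $\chi>0$ below is a weighted density of zero modes, defined in (5).

**Theorem 1.** *Fix $\lambda>2$, $\beta>1$ and $p>0$, and let $E\to0$.*

*(i) For every $p$, $\ \mathcal N(E)\ge(2-o(1))(E^2/\chi)^{\lambda_s}$.*

*(ii) If $p<p_c$, then $\mathcal N(E)\sim2(E^2/\chi)^{\lambda_s}$.*

*(iii) If $p>p_c$, then $\mathcal N(E)\sim2(E^2/\chi)^{\lambda_s}+2\rho_\star E$, where $\rho_\star\in(0,\infty)$ is given by (16).*

Thus (1) fails at every fixed $p\ne p_c$. At such $p$, the ratio $\mathcal N(E)/E$ diverges exactly when $\beta>2\lambda-1$, whereas the dense limit gives $\beta\ge\lambda$. The second result shows where (1) is correct.

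**Theorem 2.** *Fix $\beta>\lambda>2$, so that $\lambda_s<1$, and put $E_\times=[(\lambda-2)e^{-w_0}]^{\beta-1}$. Let $p\to\infty$ and $E\to0$ with $E/E_\times\to\sigma\in[0,\infty]$. Then*
$$\frac{\mathcal N(E)}{E^{\lambda_s}}\to\Psi(\sigma)=\frac{2\lambda_s}{\pi}\int_0^\infty e^{-(z/\sigma)^{1/(\beta-1)}}\,\frac{\arctan z}{z^{1+\lambda_s}}\,dz .$$

The function $\Psi$ increases strictly from $\Psi(0)=0$ to $\Psi(\infty)=1/\cos(\pi\lambda_s/2)$. So (1) holds in the joint limit if and only if $E/E_\times\to\infty$.

Section II collects the standard tools and Section III analyzes leaf removal. Sections IV, V and VI prove the three parts of Theorem 1. Section VII proves Theorem 2, and Section VIII discusses the results.

## II. General Formalism

Let $\mathbb P$ be the law of the following tree $T$. The root $o$ has weight $w=w_0\omega$, where $\mathbb P(\omega>u)=u^{1-\lambda}$ for $u\ge1$. A node of weight $w$ has a Poisson($w$) number of children. The subtrees $T_c$ of the children $c$ are independent, with the size-biased law $\hat{\mathbb P}=(w/p)\mathbb P$. All nodes have $q\ge q_0=w_0/\sqrt p$.

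Quantities without a subscript refer to the root, and $\mathbb E[\,\cdot\,;S]$ is an expectation restricted to the event $S$. For neighbors $u,v$, the *branch* $u\to v$ is the component of $u$, rooted at $u$, after the link $uv$ is cut. We often use the Mecke formula for Poisson processes,
$$\mathbb E\Big[\sum_cG(T_c,T\setminus T_c)\,\Big|\,w\Big]=w\,\mathbb E[G(T',T)\,|\,w],\tag{3}$$
where $T'$ is independent of $T$ with law $\hat{\mathbb P}$. We also use the following standard facts.

(a) The static model with its weights converges locally to $T$ [12]. Hence $T$ is *unimodular*: under any rule for sending mass between nodes that does not depend on the choice of root, the mean mass sent by $o$ equals the mean mass it receives [13].

(b) On a unimodular tree with positive weights $q$, the operator $B$ is affiliated with a finite von Neumann algebra and is almost surely essentially self-adjoint [13,14]. Its spectral measure $\nu$ at the root is symmetric and is the weak limit of those of finite approximations. In particular $\rho=\mathbb E\nu$.

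(c) Suppose that $B$ is modified symmetrically, by a rule independent of the root, only in the rows and columns of a set $S$. Then the mean spectral distribution function changes by at most $\mathbb P(o\in S)$. This is the interlacing inequality for affiliated operators [15, Sec. 3].

For $t>0$ let $X(t)=q^{-1}\int t(t^2+\mu^2)^{-1}\nu(d\mu)$. The Schur complement formula gives, as in [9],
$$X=\frac1{tq+\sum_cX_c}.\tag{4}$$
As $t\downarrow0$, $X/t$ increases, and $tX$ decreases to $a=\nu\{0\}/q$. Note that $tX\le1/q_0$. We set
$$\bar a=\hat{\mathbb E}a,\qquad\chi=\sqrt p\,\bar a=\mathbb E\big[\omega^{1-\beta}\nu\{0\}\big].\tag{5}$$
These are positive because the root may have no children.

Finally, let
$$F(t)=\int_{\mu\ne0}\frac{t^2}{t^2+\mu^2}\,\rho(d\mu)=\mathbb E[tqX]-\rho\{0\}.$$
We pass from $F$ to $\mathcal N$ by the continuity theorem for Stieltjes transforms:

(d) Suppose that, along a sequence of parameters and normalizations $\ell$, we have $F(uE)/\ell\to\int_0^\infty u^2(u^2+\xi^2)^{-1}M(d\xi)<\infty$ for all $u>0$, where $M$ has no atoms. Then $\mathcal N(E)/\ell\to M[0,1]$.

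For $M[0,\xi]=\xi^{2\theta}$ with $0<\theta<1$, the integral in (d) equals $u^{2\theta}\pi\theta/\sin\pi\theta$.

## III. Leaf removal

We assign types to rooted trees in rounds, starting with no assignments. A tree receives type $+$ when all its children have type $-$, which includes the case of no children. It receives type $-$ when some child has type $+$. A tree that never receives a type has type $\star$, which corresponds to the core. Let $n_+$ and $n_\star$ count the children of the root of the respective types.

Put $\psi(u)=\hat{\mathbb E}e^{-wu}$, $x=\hat{\mathbb P}(+)$ and $y=1-\hat{\mathbb P}(-)$. Following the rounds shows that $x$ is the smallest fixed point of $\psi\circ\psi$ and that $y=\psi(x)$. Let $x^*$ be the fixed point of $\psi$. That $\psi\circ\psi$ has either one or three fixed points was observed numerically in [11]. We need a proof, together with strict stability.

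**Lemma 1.** *If $p<p_c$, then $x=y=x^*$. If $p>p_c$, the fixed points of $\psi\circ\psi$ are exactly $x<x^*<y$, and $|\psi'(x^*)|>1$. In both cases $\psi'(x)\psi'(y)<1$.*

*Proof.* Let $\alpha=\lambda-2$ and $g(s)=\alpha\int_1^\infty\omega^{-\alpha-1}e^{-s\omega}d\omega$, so that $\psi(u)=g(w_0u)$. Put $\kappa=-sg'/g$ and $r=\kappa+\alpha$. Integration by parts gives $r=\alpha e^{-s}/g$. Hence
$$D:=\frac{d\log\kappa}{d\log s}=r\Big(1-\frac s\kappa\Big).$$
The ratio $\kappa/s$ is the mean of $\omega$ in the density proportional to $\omega^{-\alpha-1}e^{-s\omega}$. It exceeds 1 and has negative derivative. So $0<D<1$, and $\kappa$ increases from $0$ to $\infty$.

Regard $D$ as a function of $\kappa$, and let a dot denote $d/d\log\kappa$. With $e_1=1/D-1>0$ and $e_2=r/D-1>0$, differentiation gives
$$\Lambda:=\dot D/D=\kappa/r-e_1e_2,$$
$$\dot\Lambda=\alpha\kappa/r^2+(1+e_1)e_2\Lambda-e_1(1+e_2)(\kappa/r-\Lambda).$$
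If $\kappa\ge1$ and $\Lambda=1/2$, then $\dot\Lambda>(e_2-e_1)/2>0$. So if $\Lambda\ge1/2$ at some $\kappa\ge1$, this would persist for all larger $\kappa$, contradicting $D<1$. Therefore $\Lambda<1/2$ for $\kappa\ge1$.

Next we claim that
$$D(k)<kD(1/k)\qquad(k>1).\tag{6}$$
Let $\Delta(k)=\log[D(k)/(kD(1/k))]$, so that $\Delta(1)=0$. At a zero $k\ge1$ of $\Delta$, writing $D=D(k)$, we have
$$\Lambda(1/k)=\frac1{1+\alpha k}-\frac{(k-D)(1+\alpha k-D)}{D^2}\le\frac k{k+\alpha}-\frac{(1-D)(k+\alpha-D)}{D^2}=\Lambda(k).$$
Thus $\dot\Delta=\Lambda(k)+\Lambda(1/k)-1<0$ at every such zero, which proves (6).

Let $H(\kappa)=\log(sg(s))$. Then $\dot H=(1-\kappa)/D$, so $H$ increases up to $\kappa=1$ and decreases afterwards. By (6), $H(k)-H(1/k)$ is decreasing, so it is negative for $k>1$.

Now let $x'<y'$ be a two-cycle of $\psi$, with $\kappa_1=\kappa(w_0x')$ and $\kappa_2=\kappa(w_0y')$. Then $H(\kappa_1)=H(\kappa_2)=\log(w_0x'y')$. This forces $\kappa_1<1<\kappa_2<1/\kappa_1$, so
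$$\psi'(x')\psi'(y')=\kappa_1\kappa_2<1 .$$
Hence $\psi(\psi(u))-u$, which is positive at $0$, has negative derivative at each zero in $[0,x^*)$. It has no such zero if $|\psi'(x^*)|<1$ and exactly one if $|\psi'(x^*)|>1$.

Finally, $|\psi'(x^*)|=\kappa(s)$ where $s/g(s)=w_0$. This increases with $p$ and equals 1 at the value (2). ∎

Stability gives moment bounds. The next lemma extends a first moment argument of [10]. Let $(I,J)$ be either the pair of classes $(-,+)$ or the pair (not $+$, not $-$). In both cases a tree is in $J$ if and only if all its children are in $I$, and it is in $I$ if and only if some child is in $J$.

**Lemma 2.** *Let $p\ne p_c$. Let $\xi,\zeta\ge0$ be finite functions of a rooted tree, vanishing off $I$ and $J$ respectively, with*
$$\zeta\le q+\sum_c\xi_c\ \text{ on }J,\qquad\xi\le1+\min_{c\in J}\zeta_c\ \text{ on }I .$$
*Then all moments of $\xi$ and $\zeta$ are finite. The bounds are uniform over any family in which $\zeta$ is tight.*

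*Proof.* Truncating both functions at a common level preserves the hypotheses, so we may assume them bounded. Let $j=\hat{\mathbb P}(J)$ and $i=1-\hat{\mathbb P}(I)$, so that $\{i,j\}=\{x,y\}$. Put $j_L=\hat{\mathbb P}(J,\zeta\le L)$.

If $\xi>1+L$, then every child in $J$ has $\zeta_c>L$ and $\xi\le(1+1/L)\zeta_c$. By (3),
$$\hat{\mathbb E}\xi^k\le(1+L)^k+(1+1/L)^k|\psi'(j_L)|\,\hat{\mathbb E}\zeta^k .$$
Given $w$, the root has no child outside $I$ with probability $e^{-wi}$, independently of its children in $I$. Expanding the $k$th moment of the compound Poisson sum gives
$$\hat{\mathbb E}\zeta^k\le|\psi'(i)|\,\hat{\mathbb E}\xi^k+C_k .$$
Here $C_k$ is bounded in terms of the lower moments of $\xi$, because $e^{-wi}$ absorbs all powers of $w$ and $q$.

By Lemma 1 and tightness, $L$ can be chosen so that $(1+1/L)^k\psi'(j_L)\psi'(i)$ is uniformly less than 1. Induction on $k$ finishes the proof for $\hat{\mathbb P}$. The bounds carry over to $\mathbb P\le(p/w_0)\hat{\mathbb P}$. ∎

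For $0\le\delta\le1$ consider the recursion
$$h=q+\sum_cb_c\ \text{ on }+,\qquad b=\delta+\frac1Y\ \text{ on }-,\qquad Y=\sum_{c\text{ of type }+}\frac1{h_c}.\tag{7}$$
Iteration from $b=0$ gives a minimal solution $(h^\delta,b^\delta)$, which increases with $\delta$. It is finite, by induction on the round in which the type is assigned. For $p\ne p_c$ it has all moments by Lemma 2.

**Lemma 3.** *On a unimodular tree with positive weights $q$, $h^\delta\downarrow h^0$ as $\delta\downarrow0$. If $a=0$ almost surely on trees and branches of type $\star$, then $a=1/h^0$ on $+$, $a=0$ elsewhere, and*
$$\rho\{0\}=\mathbb P(+)-\mathbb P(n_+\ge2).\tag{8}$$

*Proof.* Take any finite positive solution of (7) with $\delta=0$ that is a function of the rooted tree. Whenever $u\to v$ has type $+$ and $v\to u$ has type $-$, let $u$ send the mass $b_{v\to u}/(b_{v\to u}+h_{u\to v})$ to $v$.

The root sends $1-q/h$ if it has type $+$, and nothing otherwise. It receives $1$ if $n_+\ge2$, and nothing otherwise. Thus $\mathbb E[q/h;+]$ equals the right side of (8) for every such solution. Each therefore coincides with the minimal one. This applies in particular to $\lim_{\delta\downarrow0}(h^\delta,b^\delta)$.

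By (4) and induction on the rounds, $a>0$ on $+$ and $\lim X/t<\infty$ on $-$. The latter gives $a=0$ on $-$. If also $a=0$ on $\star$, then (4) shows that $(1/a,\lim X/t)$ solves (7) with $\delta=0$. Since $\rho\{0\}=\mathbb E[qa]$, the claims follow. ∎

## IV. Hub levels

We prove Theorem 1(i). To each node associate the energy $\varepsilon$ given by
$$\varepsilon^2=\bar aw/q=\chi\omega^{1-\beta}.$$
Let $\mathcal H$ be the set of nodes with $\varepsilon<E$, and let $\Pi_{\mathcal H}$ be the coordinate projection onto it. For small $E$ we have $\mathbb P(o\in\mathcal H)=(E^2/\chi)^{\lambda_s}$. Given $o\in\mathcal H$, the ratio $\varepsilon/E$ has distribution function $u^{2\lambda_s}$ on $[0,1]$.

Fix $\eta\in(0,1)$ and let $\Theta=\operatorname{sgn}(B)\,\mathbf 1\{\eta E<|B|<E\}$. Write $e_v$ for the unit vector at $v$. Transporting the mass $\Theta_{uv}^2$ from $u\notin\mathcal H$ to $v\in\mathcal H$ gives
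$$\mathcal N(E)\ge\mathbb E\|\Theta e_o\|^2\ge2\,\mathbb E\big[\|(1-\Pi_{\mathcal H})\Theta e_o\|^2;\,o\in\mathcal H\big].\tag{9}$$
Condition on a fixed value of $\varepsilon/E\in(\eta,1)$ and let $E\to0$, so that $w\to\infty$. It suffices to show that the last norm in (9) tends to 1 in probability, since we may then let $\eta\to0$.

Take $t=u\varepsilon$ with $u>0$ fixed. The sum $\sum_ctX_c$ has mean $(\bar a+o(1))w$ and variance at most $w/q_0^2$. By (4), $tqX\to u^2/(u^2+1)$ in probability. Hence the law of $|\mu|/\varepsilon$ under $\nu$ concentrates at 1.

Let $\Pi_c$ be the projection onto the kernel of the operator of $T_c$, and set
$$\phi=\sum_c(qq_c)^{-1/2}\,\Pi_ce_c .$$
Then $\|\phi\|^2=\sum_ca_c/q$, so $\|\phi\|/\varepsilon\to1$ in probability. Moreover $B\phi=\|\phi\|^2e_o$ exactly. It follows that
$$\frac{\langle\phi,\Theta e_o\rangle}{\|\phi\|}=\|\phi\|\int_{\eta E<|\mu|<E}\frac{\nu(d\mu)}{|\mu|}\to1$$
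in probability.

As $E\to0$, the set $\mathcal H$ decreases to the empty set. By (3) and dominated convergence, $\mathbb E[\|\Pi_{\mathcal H}\phi\|^2\,|\,w]=o(w/q)=o(\varepsilon^2)$. Therefore
$$1\ge\|(1-\Pi_{\mathcal H})\Theta e_o\|\ge\frac{\langle\phi,\Theta e_o\rangle-\|\Pi_{\mathcal H}\phi\|}{\|\phi\|}\to1$$
in probability. ∎

## V. Networks without a core

Let $p<p_c$, so that no branch has type $\star$. We prove the upper bound in Theorem 1(ii) by modifying $B$ on a small set of nodes so that a gap opens.

Fix $\delta\in(0,1]$ and write $(h,b)=(h^\delta,b^\delta)$. The slack in (7) is
$$V(Y)=Y-\frac1b=\frac{\delta Y^2}{1+\delta Y}.$$
It is increasing in $Y$, and $V(Y)\ge Y-1/\delta$.

Consider a node $v$ with at least one incoming branch $c\to v$ of type $+$. Let $Y_v^*$ be the sum of $1/h_{c\to v}$ over these branches, omitting the largest term if there are two or more. Let $Z_v$ be the sum of $b_{c\to v}$ over the incoming branches of type $-$. Call $v$ *bad* if
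$$E^2(q_v+Z_v)>V(Y_v^*).$$
Nodes with no incoming branch of type $+$ are never bad.

At each bad $v$, replace $q_v$ by $q_v'=\min(q_v,V(Y_v^*)/E^2)$, and delete the links to all incoming branches of type $-$. Elsewhere put $q'_v=q_v$. Let $\rho'$ be the mean spectral measure of the resulting unimodular forest.

Each deleted link has type $-$ in both directions. By induction on the rounds, all remaining branches keep their types. Hence (8) gives $\rho'\{0\}=\rho\{0\}$.

**The gap.** Truncate the modified tree at depth $n$, discarding the nodes of type $-$ at that depth. Let $0<|\mu|\le E$. Gaussian elimination of $\mu\operatorname{diag}(q')-A$, starting from the leaves, has pivots $d_v=\mu q_v'-\sum_c1/d_c$. We claim that
$$d_v=\mu\tilde h_v,\quad0<\tilde h_v\le h_v\quad\text{on }+,\qquad d_v=-\frac1{\mu\tilde b_v},\quad0<\tilde b_v\le b_v\quad\text{on }-.$$
This follows by induction from the leaves. On $+$ we have $\tilde h_v=q_v'+\sum_c\tilde b_c\le h_v$. On $-$, all children of type $+$ are still present, so
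$$-\mu d_v=\sum_{c\text{ of type }+}\frac1{\tilde h_c}-\mu^2\Big(q_v'+\sum_{c\text{ of type }-}\tilde b_c\Big)\ge Y_v-V(Y_v^*)\ge Y_v-V(Y_v)=\frac1{b_v}.$$
No pivot vanishes, so $\mu$ is not an eigenvalue of the truncated tree. By (b), $\rho'$ gives no mass to the open set $0<|\mu|<E$. By (c),
$$\mathcal N(E)\le2\,\mathbb P(o\text{ is bad}).\tag{10}$$

**The probability of a bad root.** Let $W=E^{-1/(2\beta)}$, and let $k$ be arbitrary.

(i) $w<W$. Here $q=O(E^{-1/2})$. For small $E$, a bad root has $Z>1/E$ or $V(Y^*)<2E$. The second alternative requires a child of type $+$ with $h_c\ge\text{const}\cdot E^{-1/2}$. Since $h$ and $b$ have all moments and $w\le E^{-1/2}$, both alternatives have probability $O(E^k)$.

(ii) $w\ge W$. Put $\bar a_\delta=\hat{\mathbb E}[1/h;+]$ and fix a small $\eta>0$. Given $w$, the variables $Y$ and $Z$ are compound Poisson, with central moments of order $2m$ equal to $O(w^m)$. So, outside an event of probability $O(E^k)$,
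$$Y\ge(\bar a_\delta-\eta)w,\qquad Z\le(1+\hat{\mathbb E}[b;-])\,w .$$
Also $V(Y^*)\ge Y-1/q_0-1/\delta$. For small $E$, a bad root must then satisfy $E^2q>(\bar a_\delta-2\eta)w$.

Combining the two cases with (10),
$$\mathcal N(E)\le2\Big(\frac{E^2}{\sqrt p\,(\bar a_\delta-2\eta)}\Big)^{\lambda_s}+O(E^k).$$
By Lemma 3, $\bar a_\delta\to\bar a$ as $\delta\to0$. Letting $\eta,\delta\to0$ and using Theorem 1(i) proves Theorem 1(ii). ∎

## VI. Networks with a core

Let $p>p_c$. We start with an inequality that prevents $X$ from degenerating on the core.

Let $f(u)=u/(1+u)^2$, so that $f(u)=f(1/u)$, and write $S=1/X$. From (4) and $1+S\le(1+X_c)(1+S-X_c)$,
$$f(X)\ge\sum_c\frac{X_c}{(1+S)^2}\ge\sum_c\frac{f(X_c)}{(1+S-X_c)^2}.$$
Take $\hat{\mathbb E}$, apply (3), and divide by $\hat{\mathbb E}f(X)>0$. This gives, for all $t>0$,
$$\hat{\mathbb E}\Big[\frac{wX^2}{(1+X)^2}\Big]\le1.\tag{11}$$

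**Lemma 4.** *As $t\to0$, $X(t)$ converges in probability on $\star$ to a limit $X^0\in(0,\infty)$. For every $k$, $\hat{\mathbb E}[X^k;\text{not }+]$ stays bounded.*

*Proof.* Take two sequences $t_n,t_n'\to0$. Along a subsequence, the type and the pair $(X(t_n),X(t_n'))$ converge jointly in law under $\hat{\mathbb P}$. Let $(U,U')\in[0,\infty]^2$ be the limiting pair. The joint limit law is invariant under the type rule combined with
$$(U,U')=\Big(1\Big/\sum_cU_c,\ 1\Big/\sum_cU_c'\Big).\tag{12}$$
Both coordinates equal $\infty$ on $+$ and $0$ on $-$.

Let $x'$ and $y'$ be the probabilities of $U=\infty$ and $U>0$. Then $x'\le y'$, $x'=\psi(y')$ and $y'=\psi(x')$. Fatou's lemma in (11) gives $|\psi'(y')|\le1$, so $y'\ne x^*$. By Lemma 1, $(x',y')=(x,y)$. Hence $0<U<\infty$ on $\star$, and the same holds for $U'$.

To compare $U$ and $U'$ we use a symmetry argument of the kind used for matchings in [16]. Put $\underline U=\min(U,U')$, $\overline U=\max(U,U')$ and $m(u,v)=uv/(1+uv)$. For $R=\underline U$ or $R=\overline U$, write $\mathcal TR=1/\sum_cR_c$.

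Apply (3) to the identity $\sum_cR_c/\sum_{c'}R_{c'}=1$ on the event $\{n_+=0,\ n_\star\ge2\}$. This gives
$$\mathbb P(n_+=0,\ n_\star\ge2)=p(y-x)^2\,\big\langle m(R_1,\mathcal TR_2)\big\rangle,$$
where the brackets average over two independent samples of (12), each conditioned on $\star$. The left side is the same for both choices of $R$. Since $\mathcal T\underline U\ge\overline U$ and $\mathcal T\overline U\le\underline U$,
$$\langle m(\underline U_1,\overline U_2)\rangle\le\langle m(\underline U_1,\mathcal T\underline U_2)\rangle=\langle m(\overline U_1,\mathcal T\overline U_2)\rangle\le\langle m(\overline U_1,\underline U_2)\rangle .$$
The two ends agree by symmetry. So $\mathcal T\underline U=\overline U$ on $\star$, that is,
$$\sum_c\min(U_c,U_c')=\min\Big(\sum_cU_c,\sum_cU_c'\Big).$$
A root of type $\star$ has two independent children of type $\star$ with positive probability. Hence $U-U'$ cannot take both signs. But (12) reverses order, so $U=U'$. This proves convergence in probability.

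The moment bound is Lemma 2, with $\xi=X$ on "not $+$" and $\zeta=1/X$ on "not $-$". ∎

In particular $a=0$ on $\star$, so Lemma 3 applies. We now subtract the atom by the mass transport method of Coste and Salez [10].

Along the links used in Lemma 3, send the mass $m(X_{u\to v},X_{v\to u})$. Let $\Sigma$ be the sum of $X_c$ over the children not of type $+$. By (4), a root of type $+$ sends $1-tqX$, and a root with $n_+\ge2$ receives $1-(tq+\Sigma)X$. Together with (8), this yields the exact formula
$$F(t)=\mathbb E[tqX;\star]+\mathbb E[\Sigma X;n_+\ge2]+\mathbb E[tqX;n_+=1]+2\,\mathbb E[tqX;n_+\ge2].\tag{13}$$

Take $\delta=0$ in (7), so that $Y=\sum_ca_c$. When $n_+\ge1$ we have $X\le t/Y$ and $X/t\to1/Y$. The inequality between harmonic and arithmetic means gives $1/Y\le n_+^{-2}\sum_ch_c^0$, with the sum over children of type $+$. Since $h^0$ has finite mean and $n_+$ is Poisson($wx$),
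$$\mathbb E[1/Y;n_+\ge1\,|\,w]\le C/w.\tag{14}$$

**The first three terms of (13).** The weight $q$ has all moments on $\star$, because that event has probability at most $e^{-wx}$ given $w$. By Lemma 4, the first term divided by $t$ tends to $\mathbb E[qX^0;\star]$.

In the second term, $\Sigma X/t\le\Sigma/Y$, and both sides have the same limit in probability. Given $w$, $\Sigma$ is independent of $(Y,n_+)$. The mean of the upper bound is therefore $\mathbb E[w/Y;n_+\ge2]\,\hat{\mathbb E}[X;\text{not }+]$. By (14) and Lemma 4, it converges to the mean of the limit. So the limit may be taken inside the expectation.

The third term is at most $Ct^2\,\mathbb E[qwe^{-wx}]=O(t^2)$. The first three terms thus add up to
$$(\pi\rho_\star+o(1))\,t,\tag{15}$$
where
$$\pi\rho_\star=\mathbb E[qX^0;\star]+\mathbb E[w/Y;n_+\ge2]\;\hat{\mathbb E}[X^0;\star]\in(0,\infty).\tag{16}$$

**The last term of (13).** Put $z=t^2q/(\bar aw)$. Its density is $(t^2/\chi)^{\lambda_s}\lambda_sz^{-1-\lambda_s}$ on $z>t^2/\chi$. By (14),
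$$\mathbb E[tqX;n_+\ge2\,|\,w]\le\min(1,Cz).$$
At fixed $z$, this conditional mean tends to $z/(1+z)$, by the law of large numbers used in Section IV.

If $\lambda_s<1$, dominated convergence shows that the last term of (13) is asymptotic to
$$2\,\frac{\pi\lambda_s}{\sin\pi\lambda_s}\Big(\frac{t^2}\chi\Big)^{\lambda_s}.$$
If $\lambda_s\ge1$, the term is $O(t^2\log(1/t))$, which is negligible beside (15). Theorem 1(iii) now follows from (d). ∎

## VII. Crossover at large mean degree

Assume $\lambda_s<1$. Let $p\to\infty$ and $t\to0$ with $t/E_\times\to\sigma$. We show that
$$\frac{F(t)}{t^{\lambda_s}}\to\lambda_s\int_0^\infty e^{-(z/\sigma)^{1/(\beta-1)}}\frac z{1+z}\,\frac{dz}{z^{1+\lambda_s}}.\tag{17}$$

Put $z=t\omega^{\beta-1}$, whose density under $\mathbb P$ is $t^{\lambda_s}\lambda_sz^{-1-\lambda_s}$ on $z>t$. Fix $L$, and cap the weights so that
$$tq=\min(z,L)\,w/\sqrt p .$$
Section III and the derivations of (11) and (13) use only that $q$ is a function of $w$, bounded below and of polynomial growth. They therefore apply to the capped weights. By (8) the atom is unchanged, so by (c) the cap changes $F(t)$ by at most $2(t/L)^{\lambda_s}$.

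We work with the capped weights and let $L\to\infty$ at the end. The constants $c,C>0$ may depend on $\lambda,\beta,L$, but not on $p$ or $t$.

**(i) Type probabilities.** Fix $0<\gamma<\min(1,\lambda-2)$. We have $1-\psi(u)\le C(w_0u)^\gamma$, and $g(s)\sim(\lambda-2)e^{-s}/s$ as $s\to\infty$. Hence $\psi(\psi(2\psi(1)))\sim\psi(1)$, which implies $\psi(1)\le x\le2\psi(1)$ for large $p$. It follows that
$$1-y\le Ce^{-\gamma w_0},\qquad w_0x\sim(\lambda-2)e^{-w_0},\qquad|\psi'(x)|\le\frac{1-y}x\le Cw_0e^{(1-\gamma)w_0}.\tag{18}$$
The last estimate uses the convexity of $\psi$.

**(ii) Typical values of $X$.** By (11), $\hat{\mathbb E}\min(X,1)^2\le4/w_0$. Consider a root with $\omega\le2$. With probability at least $e^{-8}$, it has no child with $X_c>1$. Independently, with probability at least $1/2$, the values $X_c\le1$ sum to at most $8\sqrt{w_0}$. Hence $\hat{\mathbb P}(X\ge c/\sqrt p)\ge c$.

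A Poisson tail bound for the number of children with $X_c\ge c/\sqrt p$ now gives a constant $C_1$ such that
$$\mathbb P(X>C_1\sqrt p/w\,|\,w)\le e^{-cw}.\tag{19}$$
Let $K=C_1\sqrt p/w_0$ and $\bar X=\hat{\mathbb E}[X;X\le K]$. Both are of order $p^{-1/2}$.

At fixed $\omega$, with probability tending to one, no child has $X_c>K$. Also $tq=o(\sqrt p)$. Chebyshev's inequality and (4) give $w\bar XX\to1$ in probability. By bounded convergence,
$$p\bar X^2=\hat{\mathbb E}[p\bar XX;X\le K]\to\hat{\mathbb E}[p/w]=1 .$$
In addition, $\theta:=\hat{\mathbb P}(X<1/p)\to0$.

**(iii) Large values of $X$.** Let $M_1=\hat{\mathbb E}[X;\text{not }+]$, which is finite because $X\le1/(tq_0)$. Let $M_{-1}=\hat{\mathbb E}[1/X;\text{not }-]$. By (4),
$$M_{-1}=\hat{\mathbb E}\big[e^{-wx}(tq+wM_1)\big]\le|\psi'(x)|\,(L/\sqrt p+M_1).$$
Suppose that the root is not of type $+$ and that $X>p$. Then all children have $X_c<1/p$, and $X\le1/X_c$ for some child not of type $-$. Using (3), (18) and (19), for large $p$,
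$$\mathbb E[X;\text{not }+,\ X>C_1\sqrt p/w\,|\,w]\le pe^{-cw}+we^{-(1-\theta)w}M_{-1}\le(1+M_1)e^{-c'w}$$
with some $c'>0$. Averaging gives $M_1\le K+(1+M_1)e^{-c'w_0}$. Hence
$$M_1\le C/\sqrt p,\qquad\mathbb E[X;\text{not }+\,|\,w]\le C\sqrt p/w.\tag{20}$$

Given $w$, the terms of $\Sigma$ that exceed $K$ have total mean at most $2we^{-c'w_0}$. The sum of the other terms has mean $w(\bar X-O(Kx))$ and variance at most $wK^2$. Therefore
$$\sqrt p\,\Sigma/w\to1\quad\text{in probability, uniformly in }w\ge w_0.\tag{21}$$

**(iv) Roots with a child of type $+$.** Let $\bar h=\hat{\mathbb E}[h^0\,|\,+]$, which is finite by Lemma 2. In (7), bound $b^0$ by $h_c^0$ for one child of type $+$. This gives
$$x\bar h\le\hat{\mathbb E}[qe^{-wy}]+|\psi'(y)|(1-y)\bar h\le Cx\sqrt p+Cxw_0(1-y)\bar h .$$
Here we used $\hat{\mathbb E}[\omega^ke^{-wy}]\le C_k\psi(y)=C_kx$, which is valid for $w_0y\ge1$. By (18), $\bar h\le C\sqrt p$.

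When $n_+\ge1$, we have $X\le th^0_c$ for the first child $c$ of type $+$. Given $w$, this child is independent of $\Sigma$. The last three terms of (13) therefore sum to at most
$$t\bar h\,(2L/\sqrt p+M_1)\,\mathbb E[w(1-e^{-wx})]\le Ct\,p(1-y)=o(t).$$

**(v) Roots in the core.** By (20), $\mathbb E[tqX;\star\,|\,w]\le\min(1,Cz)$. At fixed $z$, (18) gives $wx\to(z/\sigma)^{1/(\beta-1)}$.

Given $w$, the event $n_+=0$ has probability $e^{-wx}$ and is independent of $(\Sigma,n_\star)$. Also $n_\star\ge1$ with probability tending to one. By (21),
$$\mathbb E[tqX;\star\,|\,w]\to e^{-(z/\sigma)^{1/(\beta-1)}}\frac{\min(z,L)}{1+\min(z,L)} .$$
Dominated convergence, followed by $L\to\infty$, proves (17).

Now let $E/E_\times\to\sigma$, and apply (17) at $t=uE$. After rescaling $z$,
$$\frac{F(uE)}{E^{\lambda_s}}\to\lambda_s\int_0^\infty e^{-(z/\sigma)^{1/(\beta-1)}}\frac{uz}{1+uz}\,\frac{dz}{z^{1+\lambda_s}} .$$
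The factor $uz/(1+uz)$ is the mean of $u^2/(u^2+\xi^2)$ under the Cauchy law of width $1/z$. That law gives mass $(2/\pi)\arctan z$ to $|\xi|\le1$. Theorem 2 follows from (d). ∎

Integration by parts gives $\Psi(\infty)=(2/\pi)\int_0^\infty z^{-\lambda_s}(1+z^2)^{-1}dz=1/\cos(\pi\lambda_s/2)$. This recovers the constant in (1).

## VIII. Summary and Discussion

For $\lambda>2$ and $\beta>1$, the order of $\mathcal N(E)$ as $E\to0$ is as follows.

| | $\lambda_s<1/2$ | $1/2\le\lambda_s<1$ | $\lambda_s=1$ | $\lambda_s>1$ |
|---|---|---|---|---|
| fixed $p<p_c$ | $E^{2\lambda_s}$ | $E^{2\lambda_s}$ | $E^{2}$ | $E^{2\lambda_s}$ |
| fixed $p>p_c$ | $E^{2\lambda_s}$ | $E$ | $E$ | $E$ |
| $p\to\infty$ first [3] | $E^{\lambda_s}$ | $E^{\lambda_s}$ | $E\log(1/E)$ | $E$ |

The proofs explain the difference between the rows. At large $p$, a hub in the core contributes a resonance of width $\omega^{1-\beta}$ centered at zero, and these resonances add up to (1). A hub with $wx\gg1$ is attached to many branches of type $+$ and lies outside the core. It contributes two levels at $\pm(\chi\omega^{1-\beta})^{1/2}$ instead. The square root doubles the exponent, and the condition $wx\approx1$ fixes $E_\times$.

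The crossover function describes how the divergence of the dense limit is cut off. As $\sigma\to0$,
$$\Psi(\sigma)\sim\frac2\pi(\lambda-1)\,\Gamma(\beta-\lambda)\,\sigma^{1-\lambda_s},$$
which corresponds to a flat spectral density just below $E_\times$.

Section VI also applies for $0\le\beta\le1$, where (14) bounds the last term of (13) by $O(t^2)$. In particular, the ordinary adjacency matrix of the static model with $p>p_c$ has $\mathcal N(E)\sim2\rho_\star E$ with $0<\rho_\star<\infty$. For this model, that strengthens the statement $\mathcal N(E)\ne o(E)$ of [10] to a finite positive limit.

Our results concern the integrated density, with $N\to\infty$ taken first, and say nothing about a pointwise density. At the single value $p=p_c$ we have proved only the lower bound of Theorem 1(i), because the strict stability required by Lemma 2 fails there.

## References

[1] K.-I. Goh, B. Kahng and D. Kim, Phys. Rev. Lett. **87**, 278701 (2001).

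[2] G. J. Rodgers, K. Austin, B. Kahng and D. Kim, J. Phys. A **38**, 9431 (2005).

[3] D. Kim and B. Kahng, *Spectral densities of scale-free networks*, Chaos **17**, 026115 (2007); arXiv:cond-mat/0703055.

[4] T. Nagao and G. J. Rodgers, *Spectral density of complex networks with a finite mean degree*, arXiv:0803.1042.

[5] J. D. Silva and F. L. Metz, *Analytic solution of the resolvent equations for heterogeneous random graphs: spectral and localization properties*, arXiv:2209.06805.

[6] T. Krüger and D. Renfrew, *Singularity degree of structured random matrices*, arXiv:2108.08811.

[7] R. M. Karp and M. Sipser, Proc. 22nd IEEE Symposium on Foundations of Computer Science, 364 (1981).

[8] M. Bauer and O. Golinelli, Phys. Rev. Lett. **86**, 2621 (2001).

[9] C. Bordenave, M. Lelarge and J. Salez, *The rank of diluted random graphs*, Ann. Probab. **39**, 1097 (2011).

[10] S. Coste and J. Salez, *Emergence of extended states at zero in the spectrum of sparse random graphs*, arXiv:1809.07587.

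[11] Y.-Y. Liu, E. Csóka, H. Zhou and M. Pósfai, *Core percolation on complex networks*, Phys. Rev. Lett. **109**, 205703 (2012).

[12] R. van der Hofstad, *Random Graphs and Complex Networks*, Vol. 2 (Cambridge University Press, 2024), Chap. 3.

[13] D. Aldous and R. Lyons, *Processes on unimodular random networks*, Electron. J. Probab. **12**, 1454 (2007).

[14] C. Bordenave, *Spectrum of random graphs*, in *Advanced Topics in Random Matrices*, Panoramas et Synthèses **53** (2017).

[15] H. Bercovici and D. Voiculescu, *Free convolution of measures with unbounded support*, Indiana Univ. Math. J. **42**, 733 (1993).

[16] C. Bordenave, M. Lelarge and J. Salez, *Matchings on infinite graphs*, Probab. Theory Relat. Fields **157**, 183 (2013).
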